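# *t*-Logistic Regression in Polynomial Time for Every *t*

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *t*-logistic model obtains robustness from a heavy-tailed likelihood, at the price of a non-convex empirical risk. This paper shows that the model can nevertheless be learned in polynomial time, for every fixed $t>1$, any number of classes and any distribution of bounded features. For binary classification with $d$ parameters and $m$ examples, we obtain squared Hellinger error $O(d\log m/m)$, whatever the norm of the true parameter. This is minimax optimal up to the logarithm. For multiclass classification we obtain the rate $1/m$ up to logarithms, with polynomial dependence on the numbers of parameters and classes. We also show that the usual methods cannot match these guarantees. Minimizers of convex margin losses, and some local minima of the *t*-logistic risk, converge polynomially more slowly for $t<2$ and have constant worst-case error for $t\ge2$.

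## 1. INTRODUCTION

Consider a classification problem with $C$ classes, where the label of a point $x$ is drawn from $p_{\theta^*}(\cdot|x)$ for an unknown $\theta^*\in\mathbb R^d$. We observe $m$ labeled points and wish to estimate these conditional probabilities. We scale the features to have norm at most one, and let $R$ be a bound on $\|\theta^*\|_2$. Since $R$ plays the role of an inverse margin, it may be exponentially large, and an efficient algorithm should depend only on $\log R$.

In logistic regression the probability of a wrong label decays exponentially in the margin $u$. In *t*-logistic regression (Ding and Vishwanathan, 2010; Ding et al., 2013) it decays like $u^{-1/(t-1)}$, so the model allows for mislabeled points far from the decision boundary. The resulting loss is not convex. Ding et al. (2013) prove that it is Bayes-risk consistent, that its empirical risk can have several local minima, and that their algorithm reaches a stationary point. Their evidence that the computed solution is accurate is experimental. This leaves open whether the heavy tail can be had together with an efficient algorithm and a statistical guarantee.

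In this paper, we answer this question for every $t>1$. Our algorithms run in time polynomial in $m$, $d$, $C$ and $\log R$. Up to factors depending only on $t$, their squared Hellinger errors are

$$\frac{d\log m}{m}\quad\text{for }C=2,\qquad\qquad \frac{C^{t-1}\,(d\log (mR))^{\max(1,\,t-1)}}{m}\quad\text{for general }C.$$

The first bound holds in expectation, and the second with any fixed confidence. The main idea is to replace the posterior distribution by a log-concave substitute, and to scale each update by the uncertainty that the substitute currently has about the new example.

The rest of the paper is organized as follows. Section 2 reviews the model and earlier work. Section 3 gives the binary algorithm. Section 4 removes $R$ from its error bound and compares it with convex losses and with local minimization. Section 5 treats multiclass classification, and Section 6 discusses computation. Proofs are in the appendices.

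## 2. BACKGROUND

In this section, we state the learning problem, review the closest known guarantees, and collect some facts about log-concave distributions. Throughout, $s=t-1$ and $m,R\ge2$. The symbols $c$, $\lesssim$ and $\asymp$ refer to positive constants that depend only on $t$, or on the link in Definition 2.1.

### 2.1 The *t*-Logistic Model

With $\exp_t(z)=(1-sz)^{-1/s}$ for $z\le0$, the model is

$$p_\theta(y|x)=\exp_t\big(\langle\Phi(x,y),\theta\rangle-G_t(x;\theta)\big),$$

where $G_t$ is the normalizer and $\|\Phi(x,y)\|_2\le1$. For a fixed $x$, write $L_j(\theta)=p_\theta(j|x)^{-s}\ge1$. Although $G_t$ has no closed form in general, the differences

$$L_j(\theta)-L_i(\theta)=s\,\langle\Phi(x,i)-\Phi(x,j),\theta\rangle\tag{1}$$

are linear in $\theta$.

For binary labels $y\in\{\pm1\}$, we take $\Phi(x,y)=y\Phi(x)/2$ with $\|\Phi(x)\|_2\le1$. Then $p_\theta(y|x)=\sigma(y\,a(\theta))$, where $a(\theta)=\langle\Phi(x),\theta\rangle$ and $p=\sigma(a)$ solves $(1-p)^{-s}-p^{-s}=sa$.

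**Definition 2.1 (Heavy-tailed link)** *A distribution function $\sigma$ with $\sigma(-a)=1-\sigma(a)$ is a heavy-tailed link if $\sigma'(a)\asymp(1+|a|)^{-1-\nu}$ for some $\nu>0$.*

For the *t*-logistic link and $a\le0$, we have $p^{-s}\asymp1+|a|$ and $\sigma'(a)=1/(p^{-t}+(1-p)^{-t})\asymp p^t$. It is therefore heavy-tailed with $\nu=1/s$. For $t\ge2$, this distribution has no mean. The Cauchy and all Student's-*t* distribution functions also satisfy the definition.

We measure error by the squared Hellinger distance $H(p,p')=\sum_j(\sqrt{p_j}-\sqrt{p_j'})^2\le2$. The examples arrive one at a time. In round $k$ the learner holds a parameter $\theta_k$, a point $x_k$ is chosen in any manner depending on the past, and $y_k$ is drawn from $p_{\theta^*}(\cdot|x_k)$. We write $\mathbb E_k$ for expectation over $y_k$ alone, and

$$H_k=H\big(p_{\theta_k}(\cdot|x_k),\,p_{\theta^*}(\cdot|x_k)\big).$$

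For i.i.d. examples, the risk of a predictor is $\bar H(\hat p)=\mathbb E_xH(\hat p(\cdot|x),p_{\theta^*}(\cdot|x))$. If $J$ is uniform on $\{1,\dots,m\}$, then $\mathbb E\bar H(p_{\theta_J})=\frac1m\mathbb E\sum_kH_k$.

### 2.2 Earlier Guarantees

Bayesian averaging has cumulative error $O(d\log(mR))$ (see Kakade and Ng, 2004; Foster et al., 2018). For logistic regression it can be implemented by sampling, because the posterior is log-concave. For $t>1$ the posterior loses this property.

The usual convex alternative is the matching loss (Auer et al., 1995). The guarantees for GLMtron and its relatives (Kakade et al., 2011; Chen et al., 2020) apply to the binary *t*-logistic link, but they are polynomial in $R$. Chandrasekaran et al. (2025) reach squared error $\eta$ from $\tilde O(d/\eta^2)$ examples in time polynomial in $\log R$. Their argument clips the link and uses its exponential tail. Mei et al. (2018) control the stationary points of non-convex risks, assuming sub-Gaussian features and a fixed radius. Amid et al. (2019) extend Bayes-risk consistency to a larger family of tempered losses.

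Our algorithm borrows several ideas. Learning with a log-concave weight function goes back to the center of gravity method (see Bertsimas and Vempala, 2004), and appears in Narayanan and Rakhlin (2010) and Paes Leme et al. (2022). Abernethy et al. (2008) measure updates in a local norm. Hazan et al. (2007) and van Erven and Koolen (2016) use a quadratic correction to a linearized loss. Chen et al. (2020) weight examples by their inverse margin.

### 2.3 Log-Concave Distributions

A non-constant affine function $X$ of a log-concave random vector has a log-concave density $f$. If $X$ has standard deviation $\omega$, then (Lovász and Vempala, 2007, Section 5)

$$P(X\ge\mathbb EX)\ge1/e,\qquad \sup f\le1/\omega,\qquad P(|X-\mathbb EX|>\lambda\omega)\le e^{1-\lambda}.\tag{2}$$

If the vector is uniform on a convex body in $\mathbb R^d$, then $|X-\mathbb EX|\le(d+1)\omega$ everywhere on the body (Kannan et al., 1995).

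## 3. Binary Classification

Let $\Theta$ be the ball of radius $R$. We maintain a density

$$\pi_k(\theta)\propto\exp\Big(\sum_{i<k}f_i(\theta)\Big),\qquad\theta\in\Theta,$$

where each $f_i$ is concave. Write $\mathrm{sd}(Z)$ for the standard deviation of $Z$ under $\pi_k$. We need the mean and covariance of $\pi_k$ only approximately. It suffices to have a point $\theta_k$ and estimates $\widehat{\mathrm{sd}}$ such that, for every affine $Z$,

$$|Z(\theta_k)-\mathbb E_{\pi_k}Z|\le\frac{\mathrm{sd}(Z)}{100m},\qquad \mathrm{sd}(Z)\le\widehat{\mathrm{sd}}(Z)\le2\,\mathrm{sd}(Z).\tag{3}$$

Define the *gain* of round $k$ as the increase of the log-density at the true parameter,

$$g_k=f_k(\theta^*)-\log\mathbb E_{\pi_k}e^{f_k}.$$

A standard volume argument limits the total gain.

**Lemma 3.1** *Let $\Theta$ be any convex body containing $\theta^*$. If each $f_k$ is concave and varies by at most $\Lambda$ on $\Theta$, then for every $n\le m$,*

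$$\sum_{k\le n}g_k\le V:=d\log(1+m\Lambda)+1.$$

It remains to design updates whose expected gain is proportional to $H_k$. Let

$$\rho(z)=\sqrt{1+z^2}-1,\qquad\psi(z)=\varepsilon z-K\varepsilon^2\rho(z),\qquad0<\varepsilon\le\frac1{2K},$$

where $K\ge1$ is the constant of the next lemma. The function $\psi$ is concave, with slope between $\varepsilon/2$ and $3\varepsilon/2$.

**Lemma 3.2** *There is an absolute constant $K$ such that every affine $Z$ with $Z(\theta_k)=0$ and $\mathrm{sd}(Z)\le1$ satisfies*

$$\log\mathbb E_{\pi_k}e^{\psi(Z)}\le1/m-\varepsilon^2\,\mathrm{sd}(Z)^2.$$

Both lemmas are proved in Appendix A. The linear growth of $\rho$ is essential. The value $Z(\theta^*)$ can be very large even when $\mathrm{sd}(Z)\le1$, and a quadratic correction would then outweigh the linear term.

**Algorithm 1:** Binary classification.

Set $A=16/\varepsilon$. For $k=1,\dots,m$:

1. Compute $\theta_k$. Receive $x=x_k$ and $y=y_k$, and let $\hat a=a(\theta_k)$.
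2. If $\widehat{\mathrm{sd}}(a)>A(1+|\hat a|)$, call the round *wide* and set
$$Z(\theta)=\frac{y\,(a(\theta)-\hat a)}{\widehat{\mathrm{sd}}(a)}.$$
3. Otherwise call the round *narrow* and set
$$Z(\theta)=\frac{y\,\sigma(-y\hat a)\,(a(\theta)-\hat a)}{A(1+|\hat a|)}.$$
4. Set $f_k=\psi(Z)$.

In a narrow round, $Z$ is the linearized log-likelihood, up to a bounded factor. The weight $1/(1+|\hat a|)$ plays the role of the forgetting variable of Ding et al. (2013). In a wide round, $\pi_k$ is unsure even of the sign of the score, and the label yields a constant expected gain.

**Theorem 3.3** *For every heavy-tailed link, and in particular for the t-logistic link with any $t>1$, there is $\varepsilon>0$ depending only on the link such that Algorithm 1 satisfies*

$$\mathbb E\sum_{k=1}^mH_k\lesssim d\log(mR)$$

*for all $\|\theta^*\|_2\le R$ and every adaptive choice of the points.*

The proof is given in Appendix B.

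## 4. Properties

In this section, we consider i.i.d. binary examples. We first remove $R$ from the error bound. We then show that neither convex losses nor local minimization can offer the same guarantee.

### 4.1 Independence of the Norm

A mislabeled point whose margin exceeds a suitable power of $m$ is unlikely to appear in the sample. We can therefore use half of the data to set aside points whose labels are almost deterministic, and run Algorithm 1 on the rest. Appendix C gives the details.

**Theorem 4.1** *For every heavy-tailed link there is an estimator $\hat p$, computable in time polynomial in $m$, $d$ and $\log R$, such that*

$$\mathbb E\bar H(\hat p)\lesssim\frac{d\log m}{m}$$

*for every distribution of $x$ and every $\|\theta^*\|_2\le R$.*

For $m\ge d$ and $R\ge\sqrt d$, no estimator improves on the order $d/m$. Indeed, when $\Phi(x)$ is uniform on the coordinate vectors, this is the classical problem of estimating $d$ coin biases from about $m/d$ tosses each.

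### 4.2 Convex Losses

Call a binary *t*-logistic distribution *separated* if $|a(\theta^*)|\ge1$ for all $x$. On such a distribution, disagreeing with the Bayes classifier at $x$ costs a constant in $H$. Theorem 4.1 therefore gives expected excess classification error $O(d\log m/m)$.

Long and Servedio (2010) and Ben-David et al. (2012) defeat convex losses with uniform or adversarial label noise. The next theorem uses only the noise of the *t*-logistic model itself.

**Theorem 4.2** *Let $t>1$. For every sufficiently large $m$ there is a separated distribution in dimension $3$, with all features of equal norm, for which the following holds with probability at least $c$. For every convex non-increasing $l:\mathbb R\to\mathbb R$ with $l'(0)<0$ and every $\lambda\ge0$, each minimizer of*

$$\frac1m\sum_{i=1}^m l\big(y_i\langle\Phi(x_i),\theta\rangle\big)+\frac\lambda2\|\theta\|_2^2$$

*has excess classification error at least $c\min(1,m^{t-2})$.*

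The conclusion holds even if $l$ and $\lambda$ are selected after seeing the data. The proof is in Appendix D.

### 4.3 Multiple Local Minima

Ding et al. (2013) construct datasets on which the empirical risk has several local minima. Inaccurate local minima also occur in random samples from the model. As with the Cauchy location likelihood (Reeds, 1985), a single extreme observation creates one.

**Theorem 4.3** *Let $t>1$. For every sufficiently large $m$ there is a separated distribution in dimension $O(\log m)$ such that, with probability at least $c$, the empirical t-logistic risk has a local minimum with excess classification error at least $c\min(1,m^{t-2})$.*

The proof is in Appendix E. The distributions in Theorems 4.2 and 4.3 depend on $m$. On both, the estimator of Theorem 4.1 has expected excess error $O(\log^2m/m)$.

## 5. Multiclass Classification

With more than two classes there is a new difficulty. Different classes call for different forgetting variables, but they are coupled through $G_t$. A class that we consider remote may in fact carry most of the probability. This flattens the distribution among the other classes, and their labels can then push $\pi_k$ in the wrong direction.

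We handle this by capping the forgetting variables at a level $1/W$. For the current point, let $p_j=p_{\theta_k}(j|x_k)$ and $L_j=L_j(\theta_k)$, and define

$$w_j=\frac1{\max(W,L_j)},\qquad q_j=\frac{w_jp_j}{\sum_iw_ip_i},$$

$$Z_y(\theta)=w_y\Big(\sum_jq_j\big(L_j(\theta)-L_j\big)-\big(L_y(\theta)-L_y\big)\Big).\tag{4}$$

By (1), $Z_y$ is affine, and it vanishes at $\theta_k$. For $W=1$, $w_j=p_j^{t-1}$ is exactly the forgetting variable and $q$ is the escort distribution. We use a larger $W$, specified in Appendix F.

**Algorithm 2:** Multiclass classification.

For $k=1,\dots,m$:

1. Compute $\theta_k$. Receive $x_k$ and $y=y_k$, and form $Z_1,\dots,Z_C$.
2. If $\max_j\widehat{\mathrm{sd}}(Z_j)>60$, call the round *wide* and set
$$f_k(\theta)=-\frac1W\max_j\big(L_y(\theta)-L_j(\theta)\big).$$
3. Otherwise call the round *narrow* and set $f_k=\psi(Z_y/60)$.

**Theorem 5.1** *Let $t>1$ and $0<\delta<1$. There are choices of $\varepsilon$ and $W$ such that, for all $\|\theta^*\|_2\le R$ and every adaptive choice of the points, with probability at least $1-\delta$,*

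$$\sum_{k=1}^mH_k\lesssim C^{t-1}\left(\frac{d\log(mR)}{\delta}\right)^{\max(1,\,t-1)}.$$

*For i.i.d. examples, the same statement holds with $m\bar H(p_{\theta_J})$ on the left.*

The proof in Appendix F shows that a round can be misleading only if it is wide or the remote classes have substantial true probability. Unless its label is extremely unlikely, such a round has constant gain on average. Lemma 3.1 then limits the number of these rounds to about $d\log(mR)$, which is too few for an extremely unlikely label to be expected among them.

## 6. Optimization Methods

The only expensive step is to obtain (3). We count arithmetic operations and evaluations of $p_\theta$ and of elementary functions.

We use the following result of Lovász and Vempala (2006, 2007). Suppose that a log-concave function is supported in a ball of radius $R$, and is within a constant factor of its maximum on a given ball of radius $r$. Then the corresponding density can be sampled within total variation $\eta$ in time polynomial in $d$, $\log(R/r)$ and $1/\eta$.

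All our domains contain the unit ball and lie in the ball of radius $R$. The ellipsoid method finds a point $\theta'$ maximizing $\sum_{i<k}f_i$ to within $1$. By concavity, this sum is within $2$ of its maximum on $\theta'+(\Theta-\theta')/(1+m\Lambda)$. Since $\Lambda\lesssim R$, the sampling result applies with $\log(R/r)\lesssim\log(mR)$.

By (2) and Chebyshev's inequality in isotropic coordinates, the mean and twice the covariance of $\mathrm{poly}(m,d)$ samples satisfy (3) except with probability $m^{-3}$. Both algorithms therefore run in time polynomial in $m$, $d$, $C$ and $\log R$.

In the proofs we assume that (3) always holds. Replacing failed estimates by exact values changes the run with probability at most $m^{-2}$. This is absorbed by the bounds in expectation. It is also absorbed in Theorem 5.1, which is trivial for $\delta<1/m$ and which we prove with failure probability $\delta/2$.

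## 7. Conclusion and Discussions

We have shown that *t*-logistic regression is learnable in polynomial time for every fixed $t>1$, including the range $t\ge2$ in which convex margin losses and arbitrary local minima have no vanishing worst-case guarantee. The rate is optimal up to a logarithm for two classes. We do not know whether the factor $C^{t-1}$, or the exponent of $d$ for $t>2$, is necessary in the multiclass bound.

The results assume that the labels follow the model, and do not cover additional flips at a constant rate. The sampling step is polynomial but costly, and it would be useful to replace it by a first-order method.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

Throughout the appendices, let $M(z)=\min(z^2,|z|)$. We use

$$M(z)/3\le\rho(z)\le M(z),\qquad M(z+z')\le4M(z)+4M(z').$$

For $0\le\lambda\le1$, we also have $\rho(\lambda z)\le\lambda\rho(z)$ and $M(\lambda z)\le\lambda M(z)$.

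**Proof of Lemma 3.1** Let $F=\sum_{k\le n}f_k$. The normalizers telescope, so

$$\sum_{k\le n}g_k=F(\theta^*)-\log\mathbb E_{\pi_1}e^F.$$

Put $\alpha=1/(1+m\Lambda)$. The set $\theta^*+\alpha(\Theta-\theta^*)$ has $\pi_1$-measure $\alpha^d$. On it, concavity gives $F\ge F(\theta^*)-\alpha m\Lambda\ge F(\theta^*)-1$. ∎

**Proof of Lemma 3.2** Let $X=Z-\mathbb E_{\pi_k}Z$ and $\omega=\mathrm{sd}(Z)$, which we may assume is positive. Since $|\psi(z)|\le3\varepsilon|z|/2\le3|z|/4$ and $e^v\le1+v+v^2e^{|v|}/2$,

$$\mathbb Ee^{\psi(X)}\le1-K\varepsilon^2\,\mathbb E\rho(X)+2\varepsilon^2\,\mathbb E\big[X^2e^{3|X|/4}\big].$$

By the tail bound in (2), the last expectation is at most $K_1\omega^2$ for an absolute constant $K_1$. By the density bound, $|X|\ge\omega/4$ with probability at least $1/2$, so $\mathbb E\rho(X)\ge\omega^2/96$. Taking $K=96(2K_1+1)$ gives $\mathbb Ee^{\psi(X)}\le1-\varepsilon^2\omega^2$. Finally, $\psi(Z)\le\psi(X)+1/m$ by (3). ∎

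## Appendix B. Proof of Theorem 3.3

**Proof** Each $f_k$ is concave and varies by at most $2R$ on $\Theta$. By Lemma 3.1, it suffices to show that

$$\mathbb E_kg_k\ge cH_k-1/m.\tag{5}$$

Write $a^*=a(\theta^*)$ and $Z^*=Z(\theta^*)$. In both kinds of round, $Z(\theta_k)=0$ and $\mathrm{sd}(Z)\le1$, so Lemma 3.2 applies.

*Wide rounds.* Let $c_0=2\sigma(1)-1$, and require $K\varepsilon\le c_0$. We have

$$\mathbb E_k[y]\,a^*=(2\sigma(|a^*|)-1)|a^*|\ge c_0|a^*|-1.$$

Using $\rho(z)\le|z|$,

$$\mathbb E_k\psi(Z^*)\ge\varepsilon\,\frac{c_0|a^*|-1-|\hat a|-c_0(|a^*|+|\hat a|)}{\widehat{\mathrm{sd}}(a)}\ge-\frac{2\varepsilon}A=-\frac{\varepsilon^2}8.$$

Here $\mathrm{sd}(Z)\ge1/2$, so Lemma 3.2 gives $\mathbb E_kg_k\ge\varepsilon^2/8-1/m$. This implies (5), since $H_k\le2$.

*Narrow rounds.* By symmetry assume $\hat a\le0$. Put $p=\sigma(\hat a)\le1/2$, $p^*=\sigma(a^*)$ and $z=(a^*-\hat a)/(1+|\hat a|)$. We claim that

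$$|p^*-p|\asymp(p+p^*)\min(1,|z|).\tag{6}$$

Definition 2.1 gives $p\asymp(1+|\hat a|)^{-\nu}$. If $|z|\le1/2$, then $\sigma'\asymp p/(1+|\hat a|)$ between $\hat a$ and $a^*$. Thus $|p^*-p|\asymp p|z|$ and $p+p^*\asymp p$. If $|z|>1/2$, monotonicity and the previous case give $|p^*-p|\gtrsim p$, and hence $|p^*-p|\asymp p+p^*$. This proves (6).

Now $Z^*=(\mathbf 1[y=1]-p)z/A$, and $p^*-p$ has the sign of $z$. For some $c_1>0$ depending only on the link,

$$\mathbb E_kZ^*=\frac{|p^*-p||z|}A\ge\frac{c_1(p+p^*)M(z)}A,\qquad\mathbb E_k\rho(Z^*)\le\frac{(p+p^*)M(z)}A.$$

Fix $\varepsilon$ so that also $K\varepsilon\le c_1/2$. Then $\mathbb E_k\psi(Z^*)\gtrsim(p+p^*)M(z)$. On the other hand, (6) gives

$$H_k\le\frac{(p^*-p)^2}{p+p^*}+2(p^*-p)^2\lesssim(p+p^*)M(z).$$

Together with Lemma 3.2, this proves (5). ∎

The proof used only that $\Theta$ is a convex body containing $\theta^*$ on which $|a(\theta)|\le R$ for every point presented.

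## Appendix C. Proof of Theorem 4.1

**Proof** We may assume $d\le m$. We use $2m$ examples, which affects only constants. Choose $1\le B\lesssim m^{2/\nu}$ with $\sigma(-B)\le m^{-2}$, and let

$$\Theta'=\{\theta\in\Theta:\ y_i\langle\Phi(x_i),\theta\rangle\ge-B\text{ for all }i\le m\}.$$

This convex body contains the unit ball, and it contains $\theta^*$ with probability at least $1-1/m$.

For a class of VC dimension at most $d+1$, with probability $1-1/m$ every set missed by $m$ independent samples has measure $O(d\log m/m)$ (Blumer et al., 1989). Applied to halfspaces in the variable $y\Phi(x)$, this gives

$$P_{x,y}\big(y\,a(\theta)<-B\big)\le\eta\quad\text{for all }\theta\in\Theta',\qquad\eta\lesssim d\log m/m.\tag{7}$$

Condition on a first half of the sample for which both events hold. Their failure contributes at most $4/m$ to the risk.

Let $\hat a$ and $\widehat{\mathrm{sd}}(a)$ come from estimates satisfying (3) for the uniform distribution on $\Theta'$. Define

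$$\mathcal X_0=\{x:\ |\hat a|+\widehat{\mathrm{sd}}(a)\le100B\}.$$

Outside $\mathcal X_0$, predict the label $\hat y=\mathrm{sign}(\hat a)$ with probability one. For such a point and $\theta$ uniform on $\Theta'$, (2) and (3) give

$$P_\theta\big(\hat y\,a(\theta)>B\big)\ge\frac1e-\frac1{100}-\frac{(B-|\hat a|)_+}{\mathrm{sd}(a)}\ge\frac14,$$

because $|\hat a|<B$ forces $\mathrm{sd}(a)\ge49B$. Averaging (7) over $\theta$ shows that $P(x\notin\mathcal X_0,\ y\ne\hat y)\le4\eta$. A point mass at $\hat y$ has squared Hellinger error at most $2P(y\ne\hat y|x)$, so these points contribute at most $8\eta$.

For $x\in\mathcal X_0$, Section 2.3 gives $|a(\theta)|\le R':=100(d+2)B$ throughout $\Theta'$. Run Algorithm 1 on $\Theta'$ with the second half of the sample, replacing each example outside $\mathcal X_0$ by a zero feature vector with a fair label. Predict with $p_{\theta_J}$ on $\mathcal X_0$. By Appendix B, this contributes $O(d\log(mR')/m)=O(d\log m/m)$ in expectation. ∎

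## Appendix D. Proof of Theorem 4.2

In this appendix and the next, define $b$ by $\sigma(-b)=1/(100m)$, so that $b\asymp m^s$. We do not normalize the features. Rescaling them changes neither statement and leaves $R$ polynomial in $m$.

**Proof** Let $\theta^*=(2,1,0)$ and $\mu=\min(1/8,\,b/(100m))$. Put mass $1/4$ at $(b,0,0)$, mass $3/4-\mu$ at $(0,b,0)$, and mass $\mu/2$ at each of the two *near* points $(1,-1,\pm\sqrt{b^2-2})$. The true scores are $2b$, $b$ and $1$.

Consider the event that:

- the first point receives exactly one negative label, and the second receives none;
- their numbers of positive labels satisfy $n_1<n_2$;
- fewer than $b/2$ examples are near points.

For each position of the negative example, the remaining $m-1$ examples meet these requirements with probability at least $1/2$, by Markov's inequality and the law of large numbers. The event therefore has probability at least $m\sigma(-2b)/8\ge c$.

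On this event, suppose that a minimizer $\theta$ gives both near points a positive score. Then $\theta_1>\theta_2$. Let $\gamma(u)\ge0$ be minus the subgradient of $l$ used at margin $u$ in the optimality condition, and let $\gamma_0=-l'(0)$. The first two coordinates of that condition are

$$m\lambda\theta_1=b\big(n_1\gamma(b\theta_1)-\gamma(-b\theta_1)\big)+F,\qquad m\lambda\theta_2=bn_2\gamma(b\theta_2)-F,$$

where $F$ is the contribution of the near examples. A positive near example contributes at most $\gamma_0$, and a negative one at most zero. Thus $F<b\gamma_0/2$.

If $\theta_2\le0$, the right side of the second equation is positive, which is impossible. Hence $\theta_1>\theta_2>0$. Subtracting the equations and using the monotonicity of $\gamma$,

$$0\le m\lambda(\theta_1-\theta_2)\le-b\gamma_0+2F<0,$$

a contradiction. So a near point is classified as negative, and the excess error is at least $(2\sigma(1)-1)\mu/2\gtrsim\min(1,m^{t-2})$. ∎

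## Appendix E. Proof of Theorem 4.3

**Proof** Take $D=\lceil8\log(100m)\rceil$ pairs of coordinates $\{i,i'\}$, and let $\theta^*$ be the all-ones vector. Fix a small constant $\eta>0$ and put $n=\eta\min(b,m)/D$.

For each of the $2D$ coordinates, put mass $n/m$ at the basis vector $\mathbf e_i$ and mass $\eta n/m$ at the *probe* $2\mathbf e_i-\mathbf e_{i'}$. Spread the remaining mass, which is at least $1/2$, uniformly over the *far* points $(b/D)\mathbf 1_S$, where $S$ contains one coordinate from each pair. All true scores equal $1$ or $b$.

Consider the event that:

- exactly one far example has a negative label, and its set is denoted $S$;
- every other far example has a set $S'$ with $|S'\setminus S|\ge D/4$;
- each $\mathbf e_i$ has label counts within $\eta n$ of $n\sigma(\pm1)$, and each probe occurs at most $2\eta n$ times.

Fix the position of the negative far example. Another one occurs with probability at most $1/100$. The second requirement fails with probability at most $me^{-D/8}\le1/100$, by Hoeffding's inequality. The third fails with probability $o(1)$, by Chebyshev's inequality and $n/D\to\infty$. Hence the event has probability at least $m\sigma(-b)/4=1/400$.

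The loss $l=-\log\sigma$ has bounded derivative, and $|l'(u)|\lesssim\sigma(-u)/u$ for $u\ge1$. Define

$$h(u)=-\frac{d}{du}\big[\sigma(1)l(u)+\sigma(-1)l(-u)\big]=\frac{\sigma'(u)}{\sigma(u)\sigma(-u)}\big(\sigma(1)-\sigma(u)\big).$$

The fraction is smooth, positive and even. Thus $h$ has the sign of $1-u$, and $h'(0)<0$. Fix $0<r\le1/16$ such that $h$ is strictly decreasing on $[-r,r]$.

Write $\bar\theta=\frac1D\sum_{i\in S}\theta_i$, and consider the polytope

$$Q=\{\theta:\ |\theta_i|\le r\ (i\in S),\quad 1/2\le\theta_i\le2\ (i\notin S),\quad\bar\theta\le0\}.$$

On $Q$, each positive far example has margin at least $b/16$. Together they contribute $O(1)$ to any partial derivative of the total loss $mR_{\rm emp}$. Therefore, for large $m$,

$$-\frac mn\,\partial_iR_{\rm emp}(\theta)=h(\theta_i)+O(\eta)-\mathbf 1[i\in S]\,F_0,\qquad F_0=\frac{b}{Dn}\,|l'(-b\bar\theta)|.$$

Let $\theta$ minimize $R_{\rm emp}$ on $Q$. We show that it is interior when $\eta$ is small. For $i\notin S$, both endpoints are excluded because $h(1/2)>0>h(2)$. By the K.K.T. conditions, there is $F\ge F_0$, with equality if $\bar\theta<0$, such that for $i\in S$,

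$$F\ge h(\theta_i)-O(\eta)\ \text{ if }\theta_i<r,\qquad F\le h(\theta_i)+O(\eta)\ \text{ if }\theta_i>-r.$$

If $\bar\theta=0$, some coordinate in $S$ is non-negative, so $F=O(1)$. But then $F_0\ge|l'(0)|/\eta$, a contradiction. Hence $\bar\theta<0$ and $F=F_0$.

Some coordinate in $S$ is negative, so $F\ge h(0)-O(\eta)$. This excludes $\theta_i=r$. It also excludes $\bar\theta\le-r/2$, which would give $F_0=o(1)$. Thus some coordinate in $S$ exceeds $-r/2$, so $F\le h(-r/2)+O(\eta)$. This excludes $\theta_i=-r$.

Therefore $\theta$ is a local minimum. It gives a negative score to each probe $2\mathbf e_i-\mathbf e_{i'}$ with $i\in S$. These probes have true score $1$ and total mass $\eta^2\min(b/m,1)$. ∎

## Appendix F. Proof of Theorem 5.1

**Proof** By (1), every $f_k$ is concave and varies by at most $\Lambda=4sR$. Let $V\asymp d\log(mR)$ be as in Lemma 3.1.

*Parameters.* We choose a small $\kappa\le1/10$ below, depending only on $t$, and set $\beta=\kappa/18$. Let $N=c_1V/\delta\ge1/\beta$ for a large constant $c_1$, and put

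$$(B,W)=\begin{cases}(\infty,\ C^s/\beta)&\text{if }s\le1,\\ \big((CN)^s,\ C^sN^{s-1}/\beta\big)&\text{if }s>1.\end{cases}$$

Then $1\le W\le B$, and every positive probability vector $r$ satisfies

$$\sum_jr_j\min(r_j^{-s},B)\le\beta W,\qquad\sum_{j:\,r_j^{-s}>B}r_j\le1/N.\tag{8}$$

For $s\le1$, the first inequality is $\sum_jr_j^{1-s}\le C^s$ and the second sum is empty. For $s>1$, the terms of the two sums are at most $B^{1-1/s}$ and $B^{-1/s}$, respectively.

Fix a round, and use a star for values at $\theta^*$. Let $\mathcal R=\{j:L_j>W\}$ be the set of *remote* classes. Put $v_j=w_jL_j$, which lies in $[1/W,1]$ and equals $1$ on $\mathcal R$. By (8),

$$p(\mathcal R)\le\sum_jv_jp_j\le\beta,\qquad\sum_jw_jp_j\ge\frac1{2W}.\tag{9}$$

Call the round *critical* if it is wide or if $p^*(\mathcal R)\ge\kappa$. Otherwise call it *regular*. This is determined before the label is drawn. Write $e_j=L_j^*-L_j$ and $\bar e=\sum_jq_je_j$, so that $Z_y^*=w_y(\bar e-e_y)$.

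*Step 1: regular rounds.* Let $\Delta_j=p_j^*-p_j$ and $z_j=|e_j|/L_j$. Since $p_j^*/p_j=(1+e_j/L_j)^{-1/s}$, the numbers $\Delta_j$ and $e_j$ have opposite signs, and

$$\frac{|\Delta_j|}{p_j+p_j^*}=\tanh\frac{|\log(1+e_j/L_j)|}{2s}\asymp\min(1,z_j).$$

Consequently,

$$S:=\sum_jw_j|\Delta_j||e_j|\asymp\sum_jv_j(p_j+p_j^*)M(z_j),\qquad H_k\le\sum_j\frac{\Delta_j^2}{p_j+p_j^*}\lesssim WS.\tag{10}$$

Let $U=\sum_jv_jp_jz_j$ and $T=\sum_{j\in\mathcal R}|\Delta_j|$. By (9), $|\bar e|\le2WU$. Split $U=U_1+U_2$ according to whether $z_j>1$ or $z_j\le1$. From (9), (10) and the Cauchy–Schwarz inequality,

$$U_1\lesssim S,\qquad U_2\lesssim\sqrt{\beta S},\qquad T\le2\kappa,\qquad T\lesssim\sqrt{\kappa S},$$

with constants independent of $\kappa$. Hence $UT\lesssim\kappa S$, and we fix $\kappa$ so that $UT\le S/4$.

Using $\sum_jp_jw_j(\bar e-e_j)=0$ and $\sum_j\Delta_j=0$,

$$\mathbb E_kZ_y^*=\sum_j\Delta_jw_j(\bar e-e_j)=S+\bar e\sum_{j\in\mathcal R}\Delta_j\Big(w_j-\frac1W\Big)\ge S-2UT\ge\frac S2.$$

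Moreover, $|Z_y^*|\le2U+v_yz_y$, so

$$\mathbb E_k\rho(Z_y^*)\lesssim U_1+U_2^2+\sum_jp_j^*v_jM(z_j)\lesssim S.$$

For a small enough $\varepsilon$, depending only on $t$, we obtain $\mathbb E_k\psi(Z_y^*/60)\gtrsim S$. Lemma 3.2 and (10) give

$$\mathbb E_kg_k\ge cH_k/W-1/m.\tag{11}$$

*Step 2: wide rounds.* Let $D_i(\theta)=\max_j(L_i(\theta)-L_j(\theta))$, so that $0\le D_i(\theta)\le L_i(\theta)$. We claim that $\pi_k(D_i>W)\ge1/10$ for every class $i$.

Suppose this fails for some $i$. Each affine function $X_j=W+L_j(\theta)-L_i(\theta)$ is then non-negative with probability at least $9/10$. If $X_j$ is not constant, (2) gives

$$\frac14\le\frac1e-\frac1{10}\le\pi_k(0\le X_j\le\mathbb EX_j)\le\frac{\mathbb EX_j}{\mathrm{sd}(X_j)}.$$

By (3), $\mathrm{sd}(X_j)\le5X_j(\theta_k)\le10/w_j$. The final bound also holds for constant $X_j$. Up to an additive constant, $Z_y=w_y(\sum_jq_jX_j-X_y)$. Therefore, for every $y$,

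$$\mathrm{sd}(Z_y)\le10\Big(\frac{w_y}{\sum_jw_jp_j}+1\Big)\le30.$$

This contradicts the round being wide, and proves the claim.

It follows that $\mathbb E_{\pi_k}e^{f_k}\le1-(1-1/e)/10\le e^{-0.06}$, whatever the label. Thus

$$g_k\ge0.06-L_y^*/W.\tag{12}$$

*Step 3: narrow critical rounds.* Since $e_j\ge-L_j$, (9) gives $\bar e\ge-2\beta W$. Hence

$$Z_y^*\ge\mathbf 1[y\in\mathcal R]-2\beta-L_y^*/W.$$

By the bounds on the slope of $\psi$ and Lemma 3.2,

$$g_k\ge\frac{\varepsilon}{120}\Big(\mathbf 1[y\in\mathcal R]-6\beta-\frac{3L_y^*}W\Big)-\frac1m.\tag{13}$$

*Step 4: stopping.* In a regular round, let $\tilde g_k=g_k$. In a critical round, let $\tilde g_k$ be the right side of (12) or (13), with $L_y^*$ replaced by $\min(L_y^*,B)$. In a critical round we have $\tilde g_k\le1$. By (8) and $\kappa-9\beta=\kappa/2$, we also have

$$\mathbb E_k\tilde g_k\ge c-1/m.\tag{14}$$

Say that an *accident* occurs if the round is critical and $L_y^*>B$. Let $\tau$ be the time of the first accident, or $m$ if there is none. Except at an accident, $\tilde g_k\le g_k$. Lemma 3.1 therefore gives $\sum_{k\le\tau}\tilde g_k\le V+1$ on every sample path.

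The event $\{k\le\tau\}$ is determined before round $k$. Taking expectations and using (11) and (14),

$$\mathbb E\,\#\{k\le\tau:\ k\text{ is critical}\}\lesssim V,\qquad\mathbb E\sum_{k\le\tau}H_k\lesssim WV,\tag{15}$$

with constants independent of $N$.

By (8), each critical round produces an accident with conditional probability at most $1/N$. The probability of any accident is thus $O(V/N)$, which is at most $\delta/4$ for large $c_1$. Markov's inequality now shows that, with probability at least $1-\delta/2$,

$$\sum_{k\le m}H_k\lesssim WV/\delta\lesssim C^s(V/\delta)^{\max(1,s)}.$$

For i.i.d. examples, $x_k$ is independent of $\theta_k$ and of the event $\{k\le\tau\}$. Hence (15) gives $\mathbb E\big[\mathbf 1[J\le\tau]\,m\bar H(p_{\theta_J})\big]\lesssim WV$, and the same argument proves the second statement. ∎
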